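# Finite Satisfiability in the Logic of Cognitive Attitudes with Belief Revision Is 2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lima, Lorini, Perrotin and Schwarzentruber interpret a logic of belief, attraction and repulsion over belief bases. They show that model checking over a finite vocabulary stays in PSPACE when revision is added to expansion and forgetting. We determine the cost of revision when the belief bases are not given. Satisfiability in finite models is 2EXPTIME-complete. It coincides with satisfiability in regular models, those in which the consistent sets considered by revision extend to maximal ones. Hardness holds with one agent, propositional inputs, unnested implicit belief and at most two revisions per execution. Some satisfiable formulas need doubly exponentially many states in every regular model, whereas exponentially many suffice without revision. The same construction makes model checking with an unrestricted vocabulary 2EXPTIME-hard. Hence neither problem reduces to TQBF in polynomial time.

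## Introduction

What an agent wants depends on what she believes, so one can change her motivation by talking to her. De Lima et al. (2025) give a logic for this kind of influence. An agent is described by a belief base, from which her implicit beliefs, attractions and repulsions are computed. Speech acts are programs that add formulas to the base or remove them. Since adding a formula may create an inconsistency, the authors also consider revision, which keeps the formulas that belong to every maximal consistent subset containing the input. They axiomatize the static language and reduce model checking over a finite vocabulary to TQBF. The reduction covers revision, which therefore leaves the complexity of that problem unchanged.

Model checking presupposes that the belief base is known. A speaker usually knows only how the hearer would react to certain messages, and wants to infer how the hearer would react to others. This is a question of validity or, dually, of satisfiability.

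In this paper we settle the complexity of that question for the full language with revision. We work with *regular* models, in which every consistent set considered by revision extends to a maximal one. They include all finite models and all models generated by a vocabulary. We prove that satisfiability in regular models is 2EXPTIME-complete and has the finite model property, and that revision raises the size of smallest models from exponential to doubly exponential. We also show that the PSPACE model checking procedure cannot be extended to unrestricted vocabularies.

The lower bound uses the unknown part of a belief base as a memory. A short program can extract exponentially many subsets from a single base, and each subset serves as one bit. Further statements about revision force these bits to be written, preserved and read.

**Related work.** Satisfiability in the basic logic of explicit and implicit belief is PSPACE-complete (Lorini 2020), and model checking in the context of all belief bases is PSPACE-hard (Lorini 2019). These are the best earlier lower bounds we know of for the two problems studied here. Lorini and Schwarzentruber (2021) introduced revision into this semantics and studied model checking and planning. The operator used by de Lima et al. is known as WIDTIO (Winslett 1990). For a given finite propositional base, inference after such a revision lies in the polynomial hierarchy (Eiter and Gottlob 1992). Recovering an unknown epistemic state or priority order from observed outcomes has been studied for other operators by Booth and Nittka (2008) and Liberatore (2014).

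Our proofs borrow several ideas. Comparing states by the premises they satisfy is standard in premise semantics (Lewis 1981). Our tiling problem is a variant of the games of Chlebus (1986), and our algorithm uses elimination in the style of Pratt (1979). The formulas $\mathsf{Step}$ below behave like the atoms of propositional inclusion logic, whose satisfiability problem is EXPTIME-complete (Hella et al. 2019). An inclusion atom preserves only the bits that it lists. Revision also preserves formulas that are never mentioned, and this is the source of the second exponential.

The detailed proofs are in the appendix.

## Belief base semantics

This section and the next recall the framework of de Lima et al. (2025).

### States

Fix a finite set $Agt$ of agents and a countably infinite set $Atm$ of atoms. The latter contains *evaluative* atoms $\mathsf{good}_i$ and $\mathsf{bad}_i$ for each agent $i$. The language $\mathcal L_0$ is given by
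$$\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i\alpha .$$
We write $\alpha\to\beta$ for $\neg(\alpha\wedge\neg\beta)$ and use the other usual abbreviations.

**Definition 1 (State).** A state $S=((B_i)_{i\in Agt},V)$ consists of bases $B_i\subseteq\mathcal L_0$ and a valuation $V\subseteq Atm$. We put $S\models p$ iff $p\in V$, and $S\models\triangle_i\alpha$ iff $\alpha\in B_i$. The connectives are classical, and a set of formulas is satisfied when all its members are. The set of all states is $\mathbf S$.

### Accessibility relations

**Definition 2 (Alternatives).** If $B_i$ is the base of $i$ at $S$, her epistemic, attractive and repulsive alternatives are
$$\begin{aligned}
\mathcal E_i(S)&=\{T\in\mathbf S: T\models B_i\},\\
\mathcal A_i(S)&=\{T\in\mathbf S: T\models\beta \text{ for some } (\beta\to\mathsf{good}_i)\in B_i\},\\
\mathcal R_i(S)&=\{T\in\mathbf S: T\models\beta \text{ for some } (\beta\to\mathsf{bad}_i)\in B_i\}.
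\end{aligned}$$

### Models

**Definition 3 (Model).** A model $(S,U)$ consists of a *context* $U\subseteq\mathbf S$ and a state $S\in U$. It is *finite* if $U$ is finite and so are all bases and valuations in it.

A vocabulary $\Gamma=(\Gamma_i)_{i\in Agt}$ with $\Gamma_i\subseteq\mathcal L_0$ generates the context $\mathbf S_\Gamma$ of all states with $B_i\subseteq\Gamma_i$ for every $i$. The unrestricted vocabulary generates $\mathbf S$, the context of *maximal ignorance*.

## Language

The static language closes $\mathcal L_0$ under the connectives and five modalities: implicit belief, complete attraction and repulsion, and realistic attraction and repulsion.

**Definition 4 (Satisfaction relation).** Formulas of $\mathcal L_0$ are evaluated at the actual state. The modalities are evaluated as follows, where $\varphi$ is always interpreted in the context $U$.

| Formula | True at $(S,U)$ iff |
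|---|---|
| $\Box_i\varphi$ | every state of $U\cap\mathcal E_i(S)$ satisfies $\varphi$ |
| $\text{☺}_i\varphi$ | no state of $U\setminus\mathcal A_i(S)$ satisfies $\varphi$ |
| $\text{☹}_i\varphi$ | no state of $U\setminus\mathcal R_i(S)$ satisfies $\varphi$ |
| $[\text{☺}]_i\varphi$ | no state of $(U\cap\mathcal E_i(S))\setminus\mathcal A_i(S)$ satisfies $\varphi$ |
| $[\text{☹}]_i\varphi$ | no state of $(U\cap\mathcal E_i(S))\setminus\mathcal R_i(S)$ satisfies $\varphi$ |

We write $\Diamond_i$ for $\neg\Box_i\neg$ and omit the index when only one agent is involved.

## Dynamic extension

The language $\mathcal L_{\mathsf{rev}}$ adds formulas $[\pi]\varphi$, with dual $\langle\pi\rangle\varphi$, where
$$\pi ::= +_i\alpha \mid -_i\alpha \mid *_i\alpha \mid \pi;\pi \mid \pi\cup\pi \mid\ ?\varphi \qquad(\alpha\in\mathcal L_0).$$

**Definition 5 (Revision).** A set of formulas is *$U$-consistent* if some state of $U$ satisfies it. An *$\alpha$-MCS* of $B$ is a maximal $U$-consistent subset of $B\cup\{\alpha\}$ that contains $\alpha$. The revised base $B*_U\alpha$ consists of the formulas of $B\cup\{\alpha\}$ that belong to every $\alpha$-MCS of $B$. We drop the subscript $U$ when it is clear.

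The programs $+_i\alpha$, $-_i\alpha$ and $*_i\alpha$ replace $B_i$ by $B_i\cup\{\alpha\}$, $B_i\setminus\{\alpha\}$ and $B_i*\alpha$, respectively, and change nothing else. An atomic program is executable iff the resulting state lies in $U$. Composition, choice and test are as in dynamic logic, and $[\pi]\varphi$ holds iff $\varphi$ holds after every execution of $\pi$.

In taking consistency relative to the context, and in treating revision as an atomic program, we follow the QBF encoding in Appendix II of de Lima et al. (2025). When there is no $\alpha$-MCS, our convention gives $B\cup\{\alpha\}$.

In an arbitrary infinite context, even a consistent $\alpha$ may have no $\alpha$-MCS. For instance, let $B=Atm$ and $\alpha=\top$, and let $U$ consist of the states with finite valuation. The following limit assumption excludes such cases.

**Definition 6 (Regular model).** A model $(S,U)$ is *regular* if, for every base $B$ occurring in $U$ and every $\alpha\in\mathcal L_0$, each $U$-consistent subset of $B\cup\{\alpha\}$ is included in a maximal one. A formula is *satisfiable* if it is true in a regular model.

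A model is regular if its context is finite or if all its bases are finite. Every model $(S,\mathbf S_\Gamma)$ is regular too, for any $\Gamma$, by propositional compactness and Zorn's lemma.

Write $T\preceq_B T'$ if $T'$ satisfies every formula of $B$ that $T$ satisfies.

**Proposition 1.** *Let $B$ be a base occurring in a regular model with context $U$, and let $C\subseteq B\cup\{\alpha\}$. Then $C\subseteq B*\alpha$ iff for every $T\in U$ satisfying $\alpha$ there is $T'\in U$ with $T\preceq_BT'$ and $T'\models C\cup\{\alpha\}$.*

For a finite set $K\subseteq\mathcal L_0$, let $+K$ and $-K$ add and remove its members one after another. We define
$$\mathsf{Step}(\rho,\rho',K):=\langle +K;\ +\rho';\ *(\rho\vee\rho')\rangle\,\Box\rho',$$
where $+K$ is omitted if $K$ is empty.

**Proposition 2.** *Let $(S,U)$ be regular and let $B$ be the agent's base at $S$.*

1. *$\mathsf{Step}(\rho,\rho',K)$ holds at $(S,U)$ iff its program is executable and, for every $T\in U$ satisfying $\rho$, there is $T'\in U$ satisfying $\rho'$ with $T\preceq_{B\cup K}T'$.*
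2. *If $B\cup K$ occurs in $U$ and $\kappa\in K$, then $B\cap((B\cup K)*\top)\subseteq B*\kappa$.*

**Example 1.** We borrow the child Bob from de Lima et al. (2025) and work in the context $\mathbf S$. Bob is told that he will tidy his room ($td$), and he then restores consistency. The formula $\mathsf{Step}(\neg td,td,\emptyset)$ says that he ends up believing $td$. It holds if his base is $\{td\to ti\}$, where $ti$ means that he gets tired. It fails if his base is $\{td\to ti,\neg ti\}$. In general, it says that every part of his base that is compatible with $\neg td$ is compatible with $td$. One observation thus constrains all subsets of the base.

## Satisfiability

**Theorem 1.** *A formula of $\mathcal L_{\mathsf{rev}}$ has a regular model iff it has a finite model, and deciding whether it does is 2EXPTIME-complete. Hardness holds for single-agent formulas in which:*

- *there are no tests and no occurrences of $\triangle$;*
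- *the only static modality is $\Box$, and it is never nested;*
- *every execution of nested programs performs at most two revisions.*

*If $\cup$ is forbidden as well, the problem is still EXPTIME-hard.*

The lower bounds follow from Propositions 3 and 4. The finite model property and the upper bound follow from Proposition 5.

### Reduction from tiling

A *tiling instance* $\tau$ consists of a finite set $D$ of tiles, maps $\mathrm{right},\mathrm{up}:D\to2^D$, sets $D_0,D_1\subseteq D$, a tile $d_0$, and a number $m\ge1$ in unary. Put $N=2^m$.

A *row* is a map $r:\{0,\dots,N-1\}\to D$ with $r(c+1)\in\mathrm{right}(r(c))$ for all $c<N-1$. A row $r'$ *lies above* $r$ if $r'(c)\in\mathrm{up}(r(c))$ for all $c$. A *solution* is a set $\Omega$ of rows such that:

- some row of $\Omega$ starts with $d_0$;
- for all $r\in\Omega$ and $b\in\{0,1\}$, some row of $\Omega$ lies above $r$ and starts with a tile of $D_b$.

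**Proposition 3.** *Deciding whether $\tau$ has a solution is 2EXPTIME-hard. It is EXPTIME-hard if $N$ is given in unary.*

A *cell* is a triple $t=(e,c,d)$ consisting of a parity $e\in\{0,1\}$, a column $c<N$ and a tile $d$. Let $c[j]$ be the $j$-th least significant bit of $c$.

We use atoms $par$, $er$, $out$, $q_d$ for $d\in D$, and $x_j,z_j,w_j$ for $1\le j\le m$. For an atom $a$, put $a^1=a$ and $a^0=\neg a$. We need the following macros, where $D'\subseteq D$:
$$\begin{aligned}
w&:=\textstyle\bigvee_j w_j, &
\mathsf{sync}&:=\textstyle\bigwedge_j(z_j\leftrightarrow x_j),\\
\mathsf{tile}_{e,d}&:=\neg er\wedge par^e\wedge q_d\wedge\textstyle\bigwedge_{d'\ne d}\neg q_{d'}, &
\kappa_e&:=er\wedge par^e\wedge\neg w\wedge\neg out,\\
\sigma_{e,d}^{j,b}&:=\mathsf{tile}_{e,d}\wedge x_j^b\wedge\neg w_j, &
\mathsf{cell}_{(e,c,d)}&:=\textstyle\bigwedge_j\sigma_{e,d}^{j,c[j]},\\
\mathsf{to}_{e,D'}&:=\mathsf{sync}\wedge\neg w\wedge\textstyle\bigvee_{d\in D'}\mathsf{tile}_{e,d}.
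\end{aligned}$$
The formulas $w$, $\kappa_0$, $\kappa_1$ and the various $\mathsf{cell}_t$ are pairwise incompatible.

Let $L_{e,d}$ be the set of the $2m$ formulas $\sigma_{e,d}^{j,b}$. With $\pi_b:=(+\sigma_{e,d}^{j,b};+z_j^b)$, put
$$\forall^j_{e,d}\,\psi:=\langle\pi_0\rangle\top\wedge\langle\pi_1\rangle\top\wedge[\pi_0\cup\pi_1]\psi .$$
Since $\pi_0$ and $\pi_1$ are deterministic, this is equivalent to $\langle\pi_0\rangle\psi\wedge\langle\pi_1\rangle\psi$.

**Definition 7.** Let $\psi_\tau$ be the conjunction of the following formulas, for all $e,b\in\{0,1\}$, $d\in D$ and $1\le j\le m$:

$$\langle+\kappa_0;+\kappa_1;*\top;-\kappa_0;-\kappa_1\rangle\big(\Box\neg out\wedge\Diamond\mathsf{cell}_{(0,0,d_0)}\big)\tag{T1}$$

$$\begin{aligned}\mathsf{Step}\big(\ &\neg out\wedge\neg w\wedge\mathsf{tile}_{e,d}\wedge\neg x_j\wedge\textstyle\bigwedge_{l<j}x_l,\\
&out\vee(\mathsf{to}_{e,\mathrm{right}(d)}\wedge x_j\wedge\textstyle\bigwedge_{l<j}\neg x_l),\ \ \{x_l,\neg x_l:l>j\}\ \big)\end{aligned}\tag{T2}$$

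$$\langle*\kappa_e;-\kappa_e\rangle\,\mathsf{Step}\big(\neg out\wedge\mathsf{cell}_{(e,N-1,d)},\ \ out\vee(\mathsf{to}_{1-e,D_b}\wedge\textstyle\bigwedge_l\neg x_l),\ \ \emptyset\big)\tag{T3}$$

$$\forall^1_{e,d}\cdots\forall^m_{e,d}\,\langle+\kappa_e;*\top;-\kappa_e;-L_{e,d}\rangle\,\Box\neg\mathsf{to}_{1-e,\,D\setminus\mathrm{up}(d)}\tag{T4}$$

Let $\Xi$ be the set of arguments of the atomic programs in $\psi_\tau$. We define $\varphi_\tau:=\langle-\Xi\rangle\psi_\tau$.

Each branch of (T4) selects a cell $t$ and extracts a subset $F_t$ of the unknown base. A state remembers $t$ when it satisfies $F_t$. The box in (T4) forbids a state that remembers $t$ from carrying a mismatching tile above $t$. Formula (T2) moves one column to the right and preserves the whole memory. Formula (T3) starts a new row and needs to preserve only the cells of the row just finished, so the other half of the memory can be reused.

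**Proposition 4.** *If $\varphi_\tau$ has a regular model, then $\tau$ has a solution. If $\tau$ has a solution, then there is a finite set $H$ of propositional formulas such that $(S,\mathbf S_\Gamma)\models\varphi_\tau$ whenever the agent's base at $S\in\mathbf S_\Gamma$ is $H$ and her vocabulary includes $H\cup\Xi$.*

The formula $\varphi_\tau$ is computable in polynomial time and meets the restrictions of Theorem 1. Replacing each $\forall^j_{e,d}\psi$ by $\langle\pi_0\rangle\psi\wedge\langle\pi_1\rangle\psi$ removes $\cup$ and multiplies the length by $O(N)$. This gives the last statement of the theorem.

### Decision procedure

Below, *exponential* means $2^{\mathrm{poly}(n)}$ and *doubly exponential* means $2^{2^{\mathrm{poly}(n)}}$, where $n$ is the length of the input formula.

The result of a revision depends on how the base is divided into formulas, so we cannot simply replace a base by an equivalent one. We show instead that exponentially many fresh formulas reproduce every revision that matters. Their behaviour is recorded in a table of exponential size, the *skeleton*, from which a context is computed by elimination.

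**Proposition 5.** *There are a polynomial $P$ and a doubly exponential time algorithm with the following property. Given $\varphi_0\in\mathcal L_{\mathsf{rev}}$ of length $n$ and a binary string $s$ of length at most $2^{P(n)}$, the algorithm outputs a finite set $U_s$ of finite states. If $\varphi_0$ has a regular model, then $(S,U_s)\models\varphi_0$ for some such $s$ and some $S\in U_s$.*

To decide satisfiability, we try every $s$ and evaluate $\varphi_0$ at every state of $U_s$. Evaluation takes time polynomial in the size of the explicitly listed context and of the formula. Indeed, the $\alpha$-MCSs of $B$ are the maximal sets among the sets $\{\beta\in B\cup\{\alpha\}:T\models\beta\}$ with $T\in U_s$ and $T\models\alpha$. The total time is doubly exponential, and a positive answer always comes with a finite model. This completes the proof of Theorem 1.

### Size of models

The doubly exponential size of these models is unavoidable, and revision is responsible for it.

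**Theorem 2.**

1. *For every $m\ge1$ there is a satisfiable single-agent formula of length polynomial in $m$ such that, in each of its regular models, the context has at least $2^{2^m}$ states and the actual base has at least $2^m-1$ formulas.*
2. *Every satisfiable formula without revision has a finite model with at most exponentially many states.*

## Model checking

For a finite vocabulary $\Gamma$, deciding $(S,\mathbf S_\Gamma)\models\varphi$ is in PSPACE, with or without revision (de Lima et al. 2025). In the presence of revision, the finiteness assumption cannot be dropped.

**Theorem 3.** *Let $S_\emptyset$ be the state with empty bases and empty valuation. Deciding whether $(S_\emptyset,\mathbf S)\models\varphi$ for a given $\varphi\in\mathcal L_{\mathsf{rev}}$ is 2EXPTIME-hard, already for one agent.*

Indeed, every state is an epistemic alternative at $S_\emptyset$. By Proposition 4, $(S_\emptyset,\mathbf S)\models\Diamond\varphi_\tau$ therefore holds iff $\tau$ has a solution.

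By the time hierarchy theorem, neither this problem nor satisfiability is in EXPTIME. Consequently, neither reduces to TQBF in polynomial time. For the same reason, no sound proof system with proofs checkable in polynomial time has polynomial-size proofs of all formulas valid in regular models. These statements need no complexity assumption.

## Conclusion

Revision does not change the complexity of model checking over a finite vocabulary. When the bases are unknown, it makes satisfiability in finite or regular models 2EXPTIME-complete and forces doubly exponential models. The lower bound uses no motivational modality, so it applies to any logic of belief bases that contains implicit belief and the programs used here, with the same semantics.

We have not treated irregular contexts, where the definition of revision itself would need attention. For the fragment without $\cup$, and for model checking under maximal ignorance, we have not proved upper bounds matching our lower bounds. It would also be interesting to know the complexity when each execution performs only one revision.

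## Appendix: Proofs

### Proof of Proposition 1

Suppose $C\subseteq B*\alpha$, and let $T\in U$ satisfy $\alpha$. By regularity, the set $\{\beta\in B\cup\{\alpha\}:T\models\beta\}$ extends to an $\alpha$-MCS $M$. We have $C\subseteq M$, so any $T'\in U$ satisfying $M$ is as required.

Conversely, let $M$ be an $\alpha$-MCS and let $T\in U$ satisfy it. The corresponding $T'$ satisfies $M\cup C$, so $C\subseteq M$ by maximality. ∎

### Proof of Proposition 2

*Item 1.* Assume that the program is executable. Then $B'=B\cup K\cup\{\rho'\}$ occurs in $U$.

Suppose the formula holds and $T\models\rho$. Proposition 1 gives $T'$ with $T\preceq_{B'}T'$ that satisfies $B'*(\rho\vee\rho')$. This $T'$ is an epistemic alternative after the revision, so $T'\models\rho'$.

Conversely, suppose the stated condition holds. Then every $T$ satisfying $\rho\vee\rho'$ has some $T'\models\rho'$ with $T\preceq_{B'}T'$, where we take $T'=T$ if $T\models\rho'$. By Proposition 1, $\rho'$ belongs to the revised base, so $\Box\rho'$ holds there.

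*Item 2.* Let $T\in U$ satisfy $\kappa$. Proposition 1 gives $T'$ with $T\preceq_{B\cup K}T'$ that satisfies $(B\cup K)*\top$. Since $\kappa\in K$, we have $T'\models\kappa$. Now apply the converse direction of Proposition 1 to $B$ and $\kappa$. ∎

### Proof of Proposition 3

Alternating exponential space equals 2EXPTIME, and alternating polynomial space equals EXPTIME (Chandra, Kozen, and Stockmeyer 1981). We use the standard encoding of computations by tiles.

Take an alternating machine that, on input $y$, stays within positions $0,\dots,N-1$ and halts on every branch, where $N\ge|y|$. We may assume that every configuration has two successors, numbered 0 and 1, and that halting configurations are their own successors. We may also assume that the initial state is existential and that its two moves coincide.

Call a set of non-rejecting configurations *closed* if it contains the initial configuration, both successors of each universal member, and some successor of every other member. The machine accepts iff a closed set of reachable configurations exists.

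Write a configuration as a two-way infinite word in which one symbol carries the machine state. The symbols to its left and to its right come from two disjoint copies of the tape alphabet. A tile is a triple $(b,a,s)$, where $a,b\in\{0,1\}$ and $s$ is a factor of length three of a non-rejecting configuration. We require $a=b$ if $s$ contains a universal state.

- The right neighbours of $(b,a,s)$ have the same $b$ and $a$, and their factor begins with the last two symbols of $s$.
- Its upper neighbours are the tiles whose middle symbol is the one that move $a$ produces in the middle of $s$.
- $D_b$ consists of the tiles with first component $b$.

Finally, add a chain of $|y|+3$ fresh copies of tiles, beginning with $d_0$, that spells the initial configuration with $a=b=0$. Each copy has the next as its only right neighbour, and the last, which is blank, has only itself. The copies have the same upper neighbours as their originals and lie outside $D_0\cup D_1$.

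The two copies of the alphabet ensure that a row contains at most one head, even counting the two positions just outside it. Hence, if a row spells a reachable configuration and carries move $a$, any row above it spells the $a$-successor. The rows of a solution that are reachable from the initial row therefore spell a closed set.

Conversely, take a closed set of reachable configurations. For each member and each $b$, take the row that spells it with first component $b$ and with a move $a$ that stays in the set, where $a=b$ if the member is universal. Together with the initial row, these rows form a solution. ∎

### Proof of Proposition 4

#### From a model to a solution

Suppose $\varphi_\tau$ holds in a regular model with context $U$. All states in this part belong to $U$. Let $H$ be the agent's base after $-\Xi$. Then $H\cap\Xi=\emptyset$, and $\psi_\tau$ holds at the resulting state.

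For a cell $t=(e,c,d)$, put
$$Z_c=\{z_j^{c[j]}:j\le m\},\qquad K_t=\{\sigma_{e,d}^{j,c[j]}:j\le m\}\cup Z_c\cup\{\kappa_e\}.$$
Thus $K_t$ is the set of formulas added along the branch of (T4) for $t$. Define
$$F_t=H\cap((H\cup K_t)*\top),\qquad F_*=H\cap((H\cup\{\kappa_0,\kappa_1\})*\top),\qquad H_e=H\cap(H*\kappa_e).$$
The bases revised here occur in $U$, because (T1) and (T4) assert that their programs are executable. We have four facts.

**(a)** *$F_*\subseteq H_0\cap H_1$, and $F_t\subseteq H_e$ if $t$ has parity $e$.* This is Proposition 2(2).

**(b)** *Every state satisfying $F_*$ falsifies $out$, and some such state satisfies $\mathsf{cell}_{(0,0,d_0)}$.* This is (T1), whose program ends with the base $F_*\cup\{\top\}$.

**(c)** *If $T\models\mathsf{cell}_t$, then some $T'$ with $T\preceq_HT'$ satisfies $\mathsf{cell}_t$ and $F_t$.* Apply Proposition 1 to $H\cup K_t$ and $\top$. The conjuncts of $\mathsf{cell}_t$ belong to $K_t$, so they are preserved.

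**(d)** *If $T$ satisfies $F_{(e,c,d)}$, $\mathsf{sync}$ and $\mathsf{cell}_{(1-e,c,d')}$, then $d'\in\mathrm{up}(d)$.* The branch of (T4) for $(e,c,d)$ ends with a subset of $F_{(e,c,d)}\cup Z_c\cup\{\top\}$. The state $T$ satisfies this set, so it falsifies $\mathsf{to}_{1-e,D\setminus\mathrm{up}(d)}$.

Say that $T$ *remembers* a row $r$ with parity $e$ if $T\models F_{(e,c,r(c))}$ for all $c$. Say that $T$ *completes* $r$ with parity $e$ if, in addition, $T$ satisfies $F_*$ and $\mathsf{cell}_{(e,N-1,r(N-1))}$.

**Lemma 1.** *Let $T_0$ satisfy $F_*$ and $\mathsf{cell}_{(e,0,d)}$. There are a row $r$ with $r(0)=d$ and states $T_0\preceq_HT_1\preceq_H\dots\preceq_HT_N$ such that $T_c\models\mathsf{cell}_{(e,c,r(c))}$ for $c<N$, $T_c\models\mathsf{sync}$ for $0<c<N$, and $T_N$ completes $r$ with parity $e$.*

*Proof.* Suppose $T_c$ and $r(c)$ are defined, and let $t=(e,c,r(c))$. By (c), some $T'$ with $T_c\preceq_HT'$ satisfies $\mathsf{cell}_t$ and $F_t$. If $c=N-1$, put $T_N=T'$.

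Otherwise, let $j$ be least with $c[j]=0$. Since $T'\models F_*$, it falsifies $out$ by (b). It therefore satisfies the first argument of (T2) for $e$, $r(c)$ and $j$. Proposition 2(1) gives a state $T_{c+1}$ with $T'\preceq_HT_{c+1}$ that satisfies the second argument and agrees with $T'$ on $x_l$ for $l>j$.

This state satisfies $F_*$, so it falsifies $out$. Hence it satisfies $\mathsf{sync}$ and $\mathsf{cell}_{(e,c+1,d')}$ for some $d'\in\mathrm{right}(r(c))$. Put $r(c+1)=d'$. Every $F_t$ is a subset of $H$, so once satisfied it stays satisfied along the chain. ∎

**Lemma 2.** *Let $T$ complete some row with parity $e$, and let $b\in\{0,1\}$. Then some state completes a row $r'$ with $r'(0)\in D_b$ that lies above every row remembered by $T$ with parity $e$.*

*Proof.* The program $*\kappa_e;-\kappa_e$ ends with the base $H_e$. By (b), (T3) and Proposition 2(1), there is $T_0$ with $T\preceq_{H_e}T_0$ that satisfies the second argument of $\mathsf{Step}$ in (T3). By (a), $T_0$ satisfies $F_*$ and remembers with parity $e$ every row that $T$ does. By (b), it satisfies $\mathsf{sync}$ and $\mathsf{cell}_{(1-e,0,d)}$ for some $d\in D_b$.

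Lemma 1 now yields a completed row $r'$ and states $T_c$. If $T$ remembers $r$ with parity $e$, then each $T_c$ with $c<N$ satisfies $F_{(e,c,r(c))}$, $\mathsf{sync}$ and $\mathsf{cell}_{(1-e,c,r'(c))}$. By (d), $r'$ lies above $r$. ∎

By (b) and Lemma 1, some completed row starts with $d_0$. By Lemma 2, the completed rows form a solution.

#### From a solution to a model

Let $\Omega$ be a solution. For a row $r$, put $[r]_e=\{(e,c,r(c)):c<N\}$. A pair $(t,Q)$, with $t$ a cell and $Q$ a set of cells, is *legal* if there are $r\in\Omega$ and $e$ such that:

- $t\in[r]_e$;
- the cells of parity $e$ in $Q$ are exactly those of $[r]_e$;
- $r(c)\in\mathrm{up}(d)$ whenever $(1-e,c,d)\in Q$.

Take a fresh atom $h_t$ for each cell, and define
$$\begin{aligned}
\chi&:=\neg out\wedge\bigvee_{(t,Q)\text{ legal}}\Big(\mathsf{cell}_t\wedge\bigwedge_{t'\in Q}h_{t'}\wedge\bigwedge_{t'\notin Q}\neg h_{t'}\Big),\\
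\gamma_*&:=(w\wedge\neg out)\vee\kappa_0\vee\kappa_1\vee\chi,\\
\gamma_t&:=w\vee\kappa_e\vee(out\wedge\mathsf{cell}_t)\vee(\chi\wedge h_t)\qquad\text{for }t\text{ of parity }e.
\end{aligned}$$
Let $H$ consist of $\gamma_*$ and all $\gamma_t$. It is disjoint from $\Xi$, because its formulas contain fresh atoms.

In the contexts of the proposition, all programs of $\varphi_\tau$ are executable and every valuation occurs. Only valuations matter below, since $H\cup\Xi$ is propositional. A state satisfying $\chi$ *codes* a unique legal pair. The following table is read off the definitions.

| State | Formulas of $H$ that it satisfies |
|---|---|
| satisfies $w\wedge\neg out$ | all |
| satisfies $\kappa_e$ | $\gamma_*$ and the $\gamma_t$ with $t$ of parity $e$ |
| codes $(t,Q)$ | $\gamma_*$ and the $\gamma_{t'}$ with $t'\in Q$ |
| satisfies $out\wedge\mathsf{cell}_t$ | only $\gamma_t$ |
| satisfies $\neg out\wedge\neg\chi\wedge\mathsf{cell}_t$ | none |

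We keep the notation $H_e$, $F_*$, $K_t$, $Z_c$. By the second line of the table, $H$ has a single $\kappa_e$-MCS, and $H_e$ consists of $\gamma_*$ and the $\gamma_t$ with $t$ of parity $e$.

*(T1).* Proposition 2(2) gives $F_*\subseteq H_0\cap H_1=\{\gamma_*\}$. To see that $\gamma_*\in F_*$, use Proposition 1. If $T\models\kappa_0\vee\kappa_1$, take $T'=T$. Otherwise, take any $T'\models w\wedge\neg out$.

The program therefore ends with the base $\{\gamma_*,\top\}$, which implies $\neg out$. If $r\in\Omega$ starts with $d_0$, then a state coding $((0,0,d_0),[r]_0)$ witnesses the diamond.

*(T2) and (T3).* We use Proposition 2(1), with base $H$ for (T2) and $H_e$ for (T3). A state $T$ satisfying the first argument of $\mathsf{Step}$ satisfies $\neg out\wedge\mathsf{cell}_t$ for some $t=(e,c,d)$. If $T\not\models\chi$, then $T$ satisfies nothing in $H$, and we obtain $T'$ from $T$ by making $out$ true.

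Otherwise $T$ codes a legal pair $(t,Q)$, with associated row $r\in\Omega$. We choose $T'$ satisfying $\mathsf{sync}$ as follows.

- For (T2), let $T'$ code $((e,c+1,r(c+1)),Q)$. It satisfies the same formulas of $H$ as $T$, and $c+1$ agrees with $c$ on the bits above $j$.
- For (T3), take $r'\in\Omega$ above $r$ with $r'(0)\in D_b$, and let $T'$ code $((1-e,0,r'(0)),\,[r]_e\cup[r']_{1-e})$. It satisfies the same formulas of $H_e$ as $T$.

In both cases $T'$ satisfies the second argument.

*(T4).* Fix $t=(e,c,d)$. We first show, using Proposition 1, that
$$\{\gamma_t\}\cup Z_c\subseteq(H\cup K_t)*\top .$$
Let $T$ be any state. Within $H\cup K_t$, the atoms $z_j$ occur only in $Z_c$, so we may assume $T\models Z_c$. If $T\models\gamma_t$, take $T'=T$. Otherwise $T\not\models\kappa_e$, and there are two cases.

- Suppose $T\models\mathsf{cell}_t$. Every legal pair $(t,Q)$ has $t\in Q$, so $T$ falls under the last line of the table. Obtain $T'$ by making $out$ true.
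- Suppose $T$ falsifies $\sigma_{e,d}^{j,c[j]}$ for some $j$. Take a state satisfying $\mathsf{cell}_t$, $Z_c$ and $\neg out$, and obtain $T'$ by making $w_j$ true. Then $T'$ satisfies all of $H\cup K_t$ except $\sigma_{e,d}^{j,c[j]}$ and $\kappa_e$, both of which $T$ falsifies.

Hence the branch for $t$ ends with a base that includes $\{\gamma_t\}\cup Z_c$. Suppose a state satisfies this base and $\mathsf{to}_{1-e,\{d'\}}$. Then it satisfies $\mathsf{cell}_{(1-e,c,d')}$ and $\gamma_t$. By the table, it codes a legal pair $((1-e,c,d'),Q)$ with $t\in Q$. Legality gives $d'\in\mathrm{up}(d)$, as required. ∎

### Proof of Proposition 5

Let $\varphi_0$ have length $n$ and hold in the regular model $(S_0,U)$. We extract a skeleton, build a finite context from it, and show that truth is preserved.

#### Types and relevant bases

Let $\Sigma$ consist of the evaluative atoms and all $\mathcal L_0$-formulas occurring anywhere in $\varphi_0$, including inside programs and under $\triangle_i$. It is closed under subformulas. For a set $B$ of formulas and an evaluative atom $g$, put $B^\circ=B\setminus\Sigma$, and let $B^g$ be the set of formulas of the form $\beta\to g$ in $B^\circ$.

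The *type* $tp(T)$ of $T\in U$ is the set of those members of $\Sigma$ and subformulas of $\varphi_0$, including formulas in tests, that are true at $(T,U)$. Let $\Theta$ be the set of types of states of $U$. Choose a state $S_\theta$ of each type $\theta$.

Let $O_\theta^l$ be the set of states reachable from $S_\theta$ by executing, within $U$, at most $l$ atomic programs of $\varphi_0$. Put $O_\theta=O_\theta^n$. All states of $O_\theta$ have the same valuation. Let $\mathcal B$ be the set of bases occurring in the sets $O_\theta$, and put
$$\mathcal G=\{B^\circ,\ (B*\alpha)^\circ,\ B^g\ :\ B\in\mathcal B,\ \alpha\in\Sigma,\ g\text{ evaluative}\}.$$

Consider $B\in\mathcal B$, $\alpha\in\Sigma$, and a set $C$ that is a member of $\mathcal G$ or a singleton subset of $\Sigma$. Whenever $C\subseteq B$ and $C\not\subseteq B*\alpha$, choose an $\alpha$-MCS $M(B,\alpha,C)$ of $B$ that does not include $C$.

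Since $|\Theta|\le2^{O(n)}$ and $|O_\theta|\le(n+1)^n$, all these families have exponentially many members. The members themselves may be infinite.

#### Features

We describe pairs $(T,e)\in U\times\{0,1\}$ by a set $J$ of *features*, of two kinds.

- A *plain* feature is a triple $(G,Y,e)$, where $G\in\mathcal G$, $e\in\{0,1\}$, and $Y\subseteq G$ is either $G$ or $M^\circ$ for a chosen MCS $M$. It holds at $(T,e)$ iff $T\models Y$, and at $(T,1-e)$ iff $T\models G$.
- A *desire* feature is a pair $(G,g)$ with $G=B^g$ for some $B\in\mathcal B$. It holds at $(T,e)$, for either $e$, iff $T\models\beta$ for some $(\beta\to g)\in G$.

Write $G_j$ for the first component of a feature $j$. The set $J$ has exponential size.

A *point* is a pair $u=(\theta,v)\in\Theta\times2^J$. We define when it *forces* an element of $\Sigma\cup J$:

- $u\Vdash\beta$ iff $\beta\in\theta$, for $\beta\in\Sigma$;
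- $u\Vdash j$ iff $j\in v$, for plain $j$;
- $u\Vdash j$ iff $j\notin v$ or $g\in\theta$, for a desire feature $j=(G,g)$.

Let $u(T,e)$ be the point consisting of $tp(T)$ and the features that hold at $(T,e)$. Let $X_0$ be the set of these points. The definitions give:

**(F1)** For all $j$ and $e$ there is $Y_{j,e}\subseteq G_j$ such that, for all $T\in U$, $u(T,e)\Vdash j$ iff $T\models Y_{j,e}$. For each $j$, we can take $Y_{j,e}=G_j$ for at least one $e$.

For any base $B$, put $\widehat B=(B\cap\Sigma)\cup\{j\in J:G_j\subseteq B\}$. The *$B$-profile* of a point $u=(\theta,v)$ records:

- its type $\theta$;
- whether $u$ forces all of $\widehat B$;
- for each evaluative $g$, whether $u$ is *$g$-marked*. This means that $\beta\in\theta$ for some $(\beta\to g)\in B\cap\Sigma$, or that some desire feature $(G,g)$ lies in $\widehat B\cap v$.

The profile depends on $B$ only through $\widehat B$. For $B\in\mathcal B$, the set $\widehat B$ contains the features $(B^\circ,B^\circ,0)$ and $(B^g,g)$. Together with (F1), this gives:

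**(F2)** For $B\in\mathcal B$, the point $u(T,e)$ forces $\widehat B$ iff $T\models B$. It is $g$-marked iff $T\models\beta$ for some $(\beta\to g)\in B$.

#### Elimination

Call a set $X$ of points *admissible* if every $u\in X$ meets three conditions.

- **(A1)** For each $B\in\mathcal B$, some point of $X_0$ has the same $B$-profile as $u$.
- **(A2)** For all $j,j'\in J$, some point of $X_0$ has the same type as $u$ and forces the same members of $\{j,j'\}$.
- **(A3)** If $B\in\mathcal B$, $\alpha\in\Sigma$ and $u\Vdash\alpha$, then some $u'\in X$ forces all of $\widehat{B*\alpha}$ and every member of $\widehat B$ that $u$ forces.

The set $X_0$ is admissible. Conditions (A1) and (A2) are trivial. For (A3), let $u=u(T,e)$. Proposition 1 gives $T'\models B*\alpha$ with $T\preceq_BT'$, and $u'=u(T',e)$ works by (F1).

Unions of admissible sets are admissible. Let $X\supseteq X_0$ be the largest one.

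#### The finite context

Take fresh atoms $a_j$ for $j\in J$, and $\ell_{k,\theta}$ for $0\le k\le n$ and $\theta\in\Theta$. We define formulas and states by recursion on the *level* $k$.

Put $B^{(0)}=B\cap\Sigma$. For $k\ge1$, put
$$\gamma_j^k:=\begin{cases}\mathsf{root}_{k-1}\wedge a_j&\text{if $j$ is plain,}\\ (\neg\mathsf{root}_{k-1}\vee a_j)\to g&\text{if }j=(G,g),\end{cases}
\qquad B^{(k)}=(B\cap\Sigma)\cup\{\gamma_j^k:j\in\widehat B\cap J\}.$$
Let $\Sigma_0=\Sigma$ and $\Sigma_k=\Sigma\cup\{\gamma_j^k:j\in J\}$.

For $u=(\theta,v)\in X$ and $T\in O_\theta$, let $[k,u,T]$ be the following state. Its valuation is $(\theta\cap Atm)\cup\{\ell_{k,\theta}\}\cup\{a_j:j\in v\}$. Its bases are the sets $B_i^{(k)}$, where the $B_i$ are the bases of $T$.

The *roots of level $k$* are the states $[k,u]:=[k,u,S_\theta]$. Put
$$\mathsf{root}_k:=\bigvee_{\theta\in\Theta}(\ell_{k,\theta}\wedge\delta_{k,\theta}).$$
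Here $\delta_{k,\theta}$ is the conjunction of the literals $\triangle_i\beta$ or $\neg\triangle_i\beta$, for $i\in Agt$ and $\beta\in\Sigma_k$, that describes the level-$k$ translations of the bases of $S_\theta$. This completes the recursion.

Let $U'$ be the set of all states $[k,u,T]$. Within $U'$, the formula $\mathsf{root}_k$ holds exactly at the roots of level $k$. The formulas $\gamma_j^k$ are pairwise distinct and lie outside $\Sigma$, so for $k\ge1$ we may identify $\Sigma_k$ with $\Sigma\cup J$. Note also that $[k,u,T]$ and $T$ satisfy the same members of $\Sigma$. For $k\ge1$ we obtain:

**(F3)** The root $[k-1,u]$ satisfies exactly the members of $\Sigma_k$ that $u$ forces.

**(F4)** A state $[k',u,T]$ that is not a root of level $k-1$ falsifies every plain $\gamma_j^k$ and satisfies the antecedent of every other $\gamma_j^k$. Every member of $\Sigma_k$ that it satisfies is also satisfied by the root $[k-1,u(T,0)]$.

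For the last claim, observe that such a state satisfies $\gamma_j^k$ only if $j=(G,g)$ and $T\models g$.

#### Preservation of truth

**Lemma 3.** *For $k\ge1$, $B\in\mathcal B$ and $\alpha\in\Sigma$, we have $B^{(k)}*_{U'}\alpha=(B*_U\alpha)^{(k)}$.*

*Proof.* Both sides contain $\alpha$ and are included in $B^{(k)}\cup\{\alpha\}$.

For the inclusion $\supseteq$, we use Proposition 1 in the finite context $U'$. Consider a state of $U'$ that satisfies $\alpha$. By (F4), we may assume that it is a root $[k-1,u]$. By (F3), the root $[k-1,u']$, with $u'$ given by (A3), is the required state.

For the inclusion $\subseteq$, let $\xi\in\widehat B\setminus\widehat{B*\alpha}$. Put $C=\{\xi\}$ if $\xi\in\Sigma$, and $C=G_\xi$ otherwise. Then $C\subseteq B$ and $C\not\subseteq B*\alpha$, so $M=M(B,\alpha,C)$ is defined. By the maximality of $M$, no state of $U$ satisfies $M\cup C$.

Using (F1), choose $e$ such that $u(T,e)\Vdash\xi$ iff $T\models C$, for all $T\in U$. Put
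$$Z=(M\cap\Sigma)\cup\{(B^\circ,M^\circ,e)\}.$$
Then $\alpha\in Z\subseteq\widehat B\cup\{\alpha\}$, and $u(T,e)$ forces $Z$ for any $T\in U$ satisfying $M$. By (F3), $Z$ is $U'$-consistent.

Suppose some point $u(T,e')$ forced $Z\cup\{\xi\}$. For either value of $e'$ we would have $T\models M$, since $M^\circ\subseteq B^\circ$. If $e'=e$ or $\xi\in\Sigma$, then $T\models C$ because the point forces $\xi$. Otherwise $T\models B^\circ$, and $C\subseteq B^\circ$. In all cases $T\models M\cup C$, which is impossible.

So no point of $X_0$ forces $Z\cup\{\xi\}$. This set contains at most two features, so by (A2) no point of $X$ forces it. By (F3) and (F4), it is $U'$-inconsistent. Since $U'$ is finite, $Z$ extends to an $\alpha$-MCS of $B^{(k)}$, and this MCS omits $\xi$. ∎

**Lemma 4.** *Let $u=(\theta,v)\in X$, $T\in O_\theta^l$ and $k\le n$. Let $\psi$ be a subformula and $\pi$ a subprogram of $\varphi_0$, each of length at most $\min(k,n-l)$.*

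1. *$([k,u,T],U')\models\psi$ iff $(T,U)\models\psi$.*
2. *The $\pi$-successors $T'$ of $T$ in $U$ lie in $O_\theta^{l+|\pi|}$, and the $\pi$-successors of $[k,u,T]$ in $U'$ are exactly the corresponding states $[k,u,T']$.*

*Proof.* We use simultaneous induction on the length of $\psi$ and $\pi$. Lengths are positive, so $k\ge1$ and $l<n$. The case $\psi\in\Sigma$ was noted above. The cases of connectives, composition, choice, test and $[\pi]\psi$ follow directly from the induction hypothesis.

*Atomic programs.* Let $T'$ be the state obtained by applying the operation to $T$, whether or not $T'\in U$. Applying the operation to $[k,u,T]$ keeps its valuation and yields the level-$k$ translations of the bases of $T'$. This is immediate for expansion and forgetting, and it is Lemma 3 for revision. If $T'\in U$, then $T'\in O_\theta^{l+1}$ and the result is $[k,u,T']\in U'$.

Conversely, suppose the result lies in $U'$. Its valuation shows that it is $[k,u,T'']$ for some $T''\in O_\theta$. The map $B\mapsto B^{(k)}$ is injective on bases with $B^\circ\in\mathcal G$. Indeed, $\widehat B=\widehat{B'}$ implies $B\cap\Sigma=B'\cap\Sigma$ and $(B^\circ,B^\circ,0)\in\widehat{B'}$. Hence $B\subseteq B'$, and symmetrically $B'\subseteq B$. All bases of $T'$ and $T''$ are of this kind, so $T'=T''\in U$.

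*Static modalities.* Let $\psi$ apply one of the five modalities of agent $i$ to $\psi'$, and let $B$ be the base of $i$ at $T$. The base $B^{(k)}$ contains a plain formula $\gamma_j^k$, and a desire formula $\gamma_j^k$ for each evaluative atom. By (F4), a state of $U'$ that is not a root of level $k-1$ is thus attractive, repulsive and not epistemically possible at $[k,u,T]$. So each of the five sets in Definition 4 consists of roots of level $k-1$.

A root $[k-1,u']$ is an epistemic alternative iff $u'$ forces $\widehat B$. It is attractive iff $u'$ is $\mathsf{good}_i$-marked, and repulsive iff $u'$ is $\mathsf{bad}_i$-marked. Here we use that a plain $\gamma_j^k$ is a conjunction, and hence not of the form $\beta\to g$.

By (A1) and $X_0\subseteq X$, the sets $X$ and $X_0$ realize the same $B$-profiles. By (F2), each of the five sets therefore involves the same types at $[k,u,T]$ as at $T$. By the induction hypothesis with $l=0$, a root $[k-1,(\theta',v')]$ satisfies $\psi'$ iff $\psi'\in\theta'$. The claim follows. ∎

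Since $\varphi_0\in tp(S_0)$, Lemma 4 gives $([n,u(S_0,0)],U')\models\varphi_0$.

#### The algorithm

Rename the features by integers. The *skeleton* lists:

- $\Theta$ and $J$, with the kind of each feature and the evaluative atom of each desire feature;
- for each $\theta$, the tuples $(\widehat{B_i})_{i\in Agt}$ of the states of $O_\theta$, with that of $S_\theta$ distinguished;
- the triples $(\widehat B,\alpha,\widehat{B*\alpha})$ for $B\in\mathcal B$ and $\alpha\in\Sigma$;
- for each $\widehat B$ with $B\in\mathcal B$, the $B$-profiles realized in $X_0$;
- for all $j,j'$, the combinations of a type and a forced subset of $\{j,j'\}$ realized in $X_0$.

It can be written as a string $s$ of length at most $2^{P(n)}$, for a fixed polynomial $P$.

Given $s$, we compute $X$ by listing the points that meet (A1) and (A2), and then deleting points that violate (A3) until none does. No member of an admissible set is ever deleted, and the final set is admissible. There are doubly exponentially many points, so this takes doubly exponential time.

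The construction of $U'$ uses only $X$ and the skeleton. Each of the $n$ levels multiplies the length of the formulas by an exponential factor, so all formulas have exponential length. We output $U_s=U'$. The same computation applies to any string in the format of a skeleton, and for other strings we output $\emptyset$. ∎

### Proof of Theorem 2

*Item 1.* Let a tile be a pair $(a,f)\in\{0,1\}^2$, read as a digit and an incoming carry. Put
$$\mathrm{right}(a,f)=\{(a',f'):f'=a\wedge f\},\qquad\mathrm{up}(a,f)=\{(a',f'):a'=a\oplus f\},$$
and let $D_0=D_1=\{(0,1),(1,1)\}$ and $d_0=(0,1)$. The rows starting in $D_0$ correspond bijectively to the numbers modulo $2^N$. Among them, $r'$ lies above $r$ iff $r'=r+1$. They form a solution, so $\varphi_\tau$ is satisfiable.

Take any regular model of $\varphi_\tau$, and let $H$ be as in the first part of the proof of Proposition 4. By Lemmas 1 and 2, each of these $2^N$ rows $r$ is completed by some state $T_r$, with some parity $e_r$. This parity is the value of $par$ at $T_r$.

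Suppose that $e_{r_1}=e_{r_2}$ and that $T_{r_1}$ and $T_{r_2}$ satisfy the same formulas of $H$. Then $T_{r_1}$ remembers both rows with this parity. By Lemma 2, a single row starting in $D_0$ lies above both, so $r_1=r_2$.

Hence the $2^N$ pairs $(e_r,\{\gamma\in H:T_r\models\gamma\})$ are distinct. It follows that $|U|\ge2^N$ and $|H|\ge N-1$. Finally, $H$ is included in the actual base.

*Item 2.* Repeat the construction in the proof of Proposition 5, but take for $X$ a subset of $X_0$. Let it contain $u(S_0,0)$ and, for each $B\in\mathcal B$, one point for each $B$-profile realized in $X_0$. Then $X$ and $U'$ have exponential size.

Without revision, the proof of Lemma 4 needs neither Lemma 3 nor the last sentence of (F4). The only property of $X$ that it uses is that $X$ and $X_0$ realize the same profiles. So $\varphi_0$ again holds at $[n,u(S_0,0)]$ in $U'$. ∎
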